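# Confounding Robust Inference with More Constraints than Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on a policy value under unobserved confounding are computed by convex programs with $D$ moment constraints. When $D$ is comparable to the sample size $n$, these programs overfit and their dual solution cannot be learned. We show that their population value can still be estimated. For every conditional f-constraint with bounded weights and every fixed ratio $D/n$, including ratios above one, we construct a uniformly consistent estimator. It needs no sparsity, Gaussianity or outcome model. We also determine exactly how far this goes. For the marginal sensitivity model with general features, uniform consistency is possible if and only if $D/n$ grows more slowly than every iterated logarithm of $n$. Sub-Gaussian features allow $D=n^{1+o(1)}$. The positive results extend to the minimal risk of norm-bounded linear prediction under any convex Lipschitz loss.

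## 1 Introduction

A policy cannot be evaluated exactly from logged data if the logged actions depended on unrecorded variables. Sensitivity analysis limits the strength of this dependence and reports the worst policy value that remains possible. The worst case is taken over weights on the observations, and a sharp bound requires the weights to satisfy conditional moment constraints (Dorn and Guo, 2023).

Ishikawa, He and Kanamori (2023) replace these constraints by $D$ unconditional ones, the kernel conditional moment constraints (KCMC). The dual of their program is an empirical risk minimization over $D$ coefficients. From this they derive consistency and asymptotic normality for fixed $D$.

### 1.1 Motivation

More constraints tighten the population bound but make the empirical bound too optimistic. Ishikawa et al. observe that at full rank their estimator becomes inverse probability weighting, which ignores confounding altogether. They subtract a second order bias term and select a small rank.

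A held-out sample does not resolve the difficulty. It removes the optimism, but leaves a conservative bound whenever the dual solution has been learned poorly. Both errors are of constant order once $D$ is proportional to $n$.

We ask whether this is a limit of the methods or of the data. How many constraints can any estimator afford?

### 1.2 Contributions

Write $\log_k$ and $\exp_k$ for the $k$-fold iterates of $\log$ and $\exp$. Our main result is that the answer for general features is

$$D=o(n\log_k n)\quad\text{for every }k. \tag{1}$$

Thus $D=100n$ constraints can be afforded, while $D=n\log\log\log n$ cannot.

Theorem 1 proves sufficiency for all conditional f-constraints with bounded weights and all action spaces. It covers arbitrary orthonormal bases with an unknown bounded design density. It also covers arbitrary high-dimensional features whose linear forms have a bounded moment of order above two. The estimator computes the value that a gradient method would have reached on a larger sample, without recovering its iterates.

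Theorem 2 proves necessity for the marginal sensitivity model of Tan (2006), even with a known design and orthonormal features. Theorem 3 shows that light tails change the picture. With sub-Gaussian features, any fixed accuracy is reached from $D^{1-c}$ observations in linear time, where $c>0$ depends on the accuracy.

These are results on what is statistically possible. The estimator of Theorem 1 is a sum of exponentially many terms and converges extremely slowly. Corollary 1 shows that very slow convergence is unavoidable at this generality.

### 1.3 Related works

Dorn, Guo and Kallus (2021) and Ji, Lei and Spector (2023) give bounds that stay valid when the fitted dual is wrong and become sharp when it is accurate. Tan (2022) handles many covariates through sparsity. Higher-order corrections reduce the effect of nuisance errors (Koltchinskii, 2022; Chernozhukov and Shi, 2026; Zhang, Liu and Zhang, 2026), starting from consistent preliminary estimates. No such estimates exist in our regime.

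The closest work is by Kong and Valiant (2018). They estimate the best linear prediction error from $o(D)$ samples for squared loss, and for classification in a logistic model with Gaussian features. Corrections for other losses with $D$ proportional to $n$ are available for index models with Gaussian or similarly structured designs (Sur and Candès, 2019; Bellec, 2022; Chen, Liu and Mukherjee, 2024). We know of no earlier result for general convex losses with arbitrary outcome laws.

For nonsmooth functionals of a distribution on $D$ points, the typical threshold is $D\asymp n\log n$ (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). By (1), an unbounded gain over learning persists for general linear classes, but the logarithmic gain does not.

Our upper bound uses inverse inclusion weights and extrapolation to larger samples (Horvitz and Thompson, 1952; Good and Toulmin, 1956). Its analysis combines deconvolution kernels (Stefanski and Carroll, 1990), Gaussian cloning (Brennan, Bresler and Huleihel, 2018) and the $\chi^2$ comparison of channels (Makur and Polyanskiy, 2018). The lower bound uses Stieltjes' device of modulating a density by a sine, bounded indistinguishability (Bogdanov et al., 2016), and the simulation of circuits by convex programs (Dobkin, Lipton and Reiss, 1979).

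### 1.4 Organization of the paper

Section 2 defines the target and the estimator. Section 3 gives the theorems and the main arguments, and Section 4 concludes. The remaining proofs are in the appendix.

## 2 Problem Settings and Proposed Method

### 2.1 The lower bound and its dual

We observe $n$ independent copies of $Z=(Y,T,X)\sim P$, consisting of a reward, an action and a context. Put $W=(T,X)$. As in Ishikawa et al., the observational probability $p_{\rm obs}(t|x)$ is known. For a target policy $\pi$, let $r=\pi(T|X)Y/p_{\rm obs}(T|X)$.

The policy value is $\mathbb E[\tilde w r]$ for an unknown weight $\tilde w(Z)$ satisfying $\mathbb E[\tilde w|W]=1$ and the conditional f-constraint $\mathbb E f_W(\tilde w)\le\gamma$. Fix $\gamma>0$ and $K\ge2$. We assume $\mathbb Er^2\le K^2$. Each $f_w$ is closed, convex and nonnegative, vanishes at $1$, and is infinite outside $[0,K]$. The last requirement corresponds to the uniform Lipschitz condition that Ishikawa et al. place on the conjugate $f_w^*$.

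Define

$$\ell_\lambda(s,z)=\lambda f_w^*\Big(\frac{s-r}{\lambda}\Big)-s,\qquad \mathcal D(h)=\sup_{\lambda>0}\{-\lambda\gamma-\mathbb E\ell_\lambda(h(W),Z)\}.$$

The loss $\ell_\lambda$ is convex and $K$-Lipschitz in $s$. In dual form, their sharp bound is $V^{\rm CMC}=\sup_h\mathcal D(h)$. For features $\psi=\psi(W)\in\mathbb R^D$, their KCMC bound is $V^{\rm KCMC}=\sup_\eta\mathcal D(\eta^\top\psi)$. We fix $B>0$ and estimate

$$V_B=\sup_{\|\eta\|\le B}\mathcal D(\eta^\top\psi).$$

This equals $V^{\rm KCMC}$ whenever an optimal $\eta$ has norm at most $B$. If $h^*$ maximizes $\mathcal D$, the Lipschitz property gives

$$V_B\le V^{\rm KCMC}\le V^{\rm CMC}\le V_B+K\inf_{\|\eta\|\le B}\mathbb E|\eta^\top\psi-h^*|. \tag{2}$$

For orthonormal features and $B\ge\|h^*\|_{L^2}$, the projection of $h^*$ is admissible in (2). The norm bound therefore adds nothing to the usual bound on the specification error.

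**Condition 1 (Features).** One of the following holds.

(a) There is a known law $Q$ with $P_W\le KQ$ and $\mathbb E_Q\psi\psi^\top\preceq I$.

(b) For a fixed $q>2$, $\mathbb E|u^\top\psi|^q\le K$ for every unit vector $u$.

In both cases $\mathbb E\psi\psi^\top\preceq KI$, and the design law $P_W$ is unknown. Case (a) includes Fourier bases, wavelets and kernel eigenfunctions under a bounded design density.

**Example 1 (Marginal sensitivity model).** Let $T\in\{0,1\}$, $p_{\rm obs}=1/2$ and $\pi(1|x)=1$, so that $r=2TY$. Tan's model with parameter $\Gamma>1$ confines $\tilde w$ to $[(1+\Gamma^{-1})/2,(1+\Gamma)/2]$. Take $K\ge(1+\Gamma)/2$. With $\tau=1/(1+\Gamma)$ and the check loss $c_\tau(u)=u(\tau-\mathbf 1\{u<0\})$, we have

$$\mathcal D(h)=\mathbb Er-\tfrac12(\Gamma-\Gamma^{-1})\,\mathbb Ec_\tau(r-h(W)). \tag{3}$$

**Remark 1 (Fitted duals fail when $D\ge cn$).** In Example 1, let $X$ be uniform on $D$ points, $\psi_d=\sqrt{2D}\,\mathbf 1\{T=1,X=d\}$ and $B\ge1$. Suppose $r$ is uniform on $[0,1]$ in every treated context. The fitted check loss vanishes in each context with a single treated observation, so the empirical bound has a bias of constant order. Suppose instead that $r$ is an unknown sign in each treated context. A constant fraction of these signs is never seen, so every learned dual is suboptimal by a constant in the worst case.

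### 2.2 Reduction to a ridge problem

Call a loss $\ell(s,z)$ *standard* if it is convex and $1$-Lipschitz in $s$, with $\ell(0,z)=0$. For $0<\mu\le1$, put

$$J(\beta)=K^{-1}\mathbb E\ell(\beta^\top\psi,Z)+\tfrac\mu2\|\beta\|^2,\qquad v=\min_\beta J(\beta). \tag{4}$$

The first term of $J$ is $1$-Lipschitz, so $v\in[-1/\mu,0]$. Write $v_{\lambda,\mu}$ for this value when $\ell(s,z)=\{\ell_\lambda(Bs,z)-\ell_\lambda(0,z)\}/(KB)$. Lagrange duality for the unit ball gives

$$V_B=\sup_{0<\lambda\gamma\le2K^2}\Big\{-\lambda\gamma-\mathbb E\ell_\lambda(0,Z)-K^2B\sup_{0<\mu\le1}(v_{\lambda,\mu}-\mu/2)\Big\}. \tag{5}$$

The range of $\mu$ suffices by the Lipschitz bound. The range of $\lambda$ suffices because $-\ell_\lambda\le r$ and $|\ell_\lambda(0,z)|\le K|r|$.

The loss $\ell_\lambda$ is nonincreasing in $\lambda$, and $v_{\lambda,\mu}$ is nondecreasing in $\mu$. Rounding upward shows that grids of mesh $\delta$ for $\lambda\gamma$ and $\mu$ change (5) by at most $(1+K^2B)\delta$. A sample mean estimates $\mathbb E\ell_\lambda(0,Z)$. It remains to estimate $v$ for one standard loss and one $\mu$.

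### 2.3 A gradient method on a virtual sample

Append zero features if necessary, so that $D\ge n$. Fix $\epsilon\in(0,1)$, and set $M=2D$ and $\Lambda=C_0\epsilon^{-4}$. The constant $C_0\ge1$ depends only on $K$ and $q$. Choose $H$ and $\rho$ with

$$\frac{16\Lambda^2(1+\log H)}{\mu^2H}\le\epsilon^2,\qquad \rho=\frac{n}{(H+1)M}.$$

Throughout, $\nu$ is a fixed even Schwartz probability density whose characteristic function $\hat\nu$ vanishes outside $[-1,1]$. One is obtained by squaring and normalizing a nonzero real even Schwartz function with spectrum in $[-1/2,1/2]$.

The *virtual sample* has $H+1$ batches of $M$ independent slots. A slot is *active* with probability $1/K$, and then holds $Z_i\sim P$. Under Condition 1(b), an inactive slot has feature vector zero. Under Condition 1(a), it holds $W_i\sim Q'$, where

$$(1-1/K)Q'=(1-\rho/K)Q-K^{-1}(1-\rho)P_W. \tag{6}$$

This is a probability law because $P_W\le KQ$. In either case the features $\psi_i$ of a slot satisfy $\mathbb E\psi_i\psi_i^\top\preceq KI$.

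For batch $t$, make the following definitions.

- Truncate the features to $\bar\psi_i=\psi_i\mathbf 1\{\|\psi_i\|^2\le D/\epsilon^2\}$, and put $S_t=M^{-1}\sum_i\bar\psi_i\bar\psi_i^\top$.
- Let $\Pi_t$ project onto the eigenspaces of $S_t$ with eigenvalue at most $\Lambda$.
- Let $\Psi_t\in\mathbb R^{M\times D}$ have rows $\Pi_t\bar\psi_i/\sqrt M$ in active slots and zero rows elsewhere. Then $\|\Psi_t\|^2\le\Lambda$.
- Smooth the losses to $L_i(s)=\int\ell(s-\epsilon u,Z_i)\nu(u)\,du$ in active slots, and put $L_i=0$ elsewhere.

In the variable $\theta=\sqrt M\beta$, the batch objective is

$$\hat J_t(\theta)=\frac1M\sum_iL_i((\Psi_t\theta)_i)+\frac{\mu}{2M}\|\theta\|^2.$$

Let $\mathsf P_i(\cdot|s)$ be the law on $\{-1,1\}$ with mean $L_i'(s)$. Start from $\theta_1=0$. At step $t\le H$, draw independent signs $b_i\sim\mathsf P_i(\cdot|(\Psi_t\theta_t)_i)$ and set

$$\theta_{t+1}=(1-1/t)\theta_t-(\mu t)^{-1}\Psi_t^\top b. \tag{7}$$

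This is stochastic gradient descent with each derivative rounded to a sign.

**Lemma 1 (Accuracy of the virtual method).** The iterates satisfy $\|\theta_t\|\le\sqrt{\Lambda M}/\mu$. For a constant $C$ depending only on $K$,

$$\{\mathbb E(\hat J_{H+1}(\theta_{H+1})-v)^2\}^{1/2}\le C(\epsilon+M^{-1/2})/\mu.$$

Under Condition 1(b), with $C_0$ large enough, all $\Pi_t$ equal $I$ with probability at least $1-2(H+1)/D$.

*Proof.* See Appendix A.1. ∎

### 2.4 The estimator

The method (7) needs many more than $n$ observations. Give each slot an independent mark $\xi_i\sim{\rm Bernoulli}(\rho)$, and call it *observed* if it is active and $\xi_i=1$.

The transition operator of (7) is

$$\mathcal K_tF(\theta)=\int F\big((1-1/t)\theta-(\mu t)^{-1}\Psi_t^\top b\big)\prod_i\mathsf P_i(db_i|(\Psi_t\theta)_i).$$

Define $\hat{\mathcal K}_t$ by replacing each $\mathsf P_i$ with the signed measure

$$\hat{\mathsf P}_i=\delta_0+(\xi_i/\rho)(\mathsf P_i-\delta_0)$$

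on $\{-1,0,1\}$, which has total mass one. Let $\hat F$ be $\hat J_{H+1}$ with each $L_i$ multiplied by $\xi_i/\rho$. Our estimator is

$$\hat v=\hat{\mathcal K}_1\cdots\hat{\mathcal K}_H\hat F(0). \tag{8}$$

An unmarked slot has $b_i=0$, and an inactive slot has a zero row and a zero loss. Hence (8) depends only on the observed slots and the projections $\Pi_t$.

To compute it from data, declare each slot observed with probability $\rho/K$ and fill those slots with real observations. By Chebyshev's inequality, more than $n$ are needed with probability at most $2/n$. In that event, return zero.

Under Condition 1(a), equation (6) says that $W_i$ has law exactly $Q$ in an unobserved slot. We simulate these values and compute the $\Pi_t$. Under Condition 1(b), we use $\Pi_t=I$. Finally, we clip the result to $[-1/\mu,0]$.

## 3 Theoretical Analysis

We first bound the error of (8), then prove the converse and deduce the threshold. Light-tailed features are treated last.

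### 3.1 Consistency with more constraints than observations

**Theorem 1 (Upper bound).** Assume Condition 1. For every $\varepsilon>0$ there are an integer $k$, depending only on $\varepsilon,K,B,q$, and a randomized estimator $\hat V$ such that, for all $n$, $D$ and $P$,

$$\mathbb E|\hat V-V_B|\le\varepsilon+\frac{\exp_k(1+D/n)}{\sqrt n}.$$

The same holds for the target $\min_{\|\beta\|\le B}\mathbb E\ell(\beta^\top\psi,Z)$ with any standard loss.

The signed weights in (8) have exponentially large total variation, so a termwise bound is useless. We show instead that subsampling is no more harmful than observing the virtual iterate in Gaussian noise whose level does not depend on the dimension.

Write $\mathsf G_\sigma\Phi(\theta)=\mathbb E\Phi(\theta+\sigma G)$, where $G$ denotes a standard Gaussian vector. For $\varsigma\ge0$, let $\nu_\varsigma$ have Fourier transform $\hat\nu(\epsilon\omega)e^{\varsigma^2\omega^2/2}$. This transform is smooth and compactly supported. Bounding its first four derivatives gives

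$$1\le\Xi(\varsigma):=\int(1+|u|)|\nu_\varsigma(u)|\,du\le C_\epsilon e^{C_\epsilon\varsigma^2}.$$

The *deconvolved losses at level $\varsigma$* are $\tilde L_i=\ell(\cdot,Z_i)*\nu_\varsigma$ in active slots, and zero elsewhere. They satisfy

$$\mathsf G_\varsigma\tilde L_i=L_i,\quad \mathsf G_\varsigma\tilde L_i'=L_i',\quad|\tilde L_i'|\le\Xi(\varsigma),\quad|\tilde L_i(s)|\le\Xi(\varsigma)(1+|s|). \tag{9}$$

**Lemma 2 (Comparison with Gaussian noise).** Fix the virtual sample, a step $t\le H$ and $\sigma\ge0$. Put

$$\varsigma^2=2\Lambda\sigma^2,\qquad\zeta=6\Xi(\varsigma)/\rho,\qquad\bar\sigma^2=2\sigma^2+\Lambda\zeta^2/\mu^2.$$

For every measurable $\Phi$ of polynomial growth there is a function $\Phi^\flat$ of polynomial growth, depending on the marks $\xi$ of batch $t$, such that pointwise on $\mathbb R^D$

$$\mathsf G_\sigma\Phi^\flat=\hat{\mathcal K}_t\mathsf G_{\bar\sigma}\Phi\ \text{ for every }\xi,\qquad\mathbb E_\xi\mathsf G_\sigma[(\Phi^\flat)^2]\le\mathcal K_t\mathsf G_{\bar\sigma}[\Phi^2]. \tag{10}$$

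*Proof.* Abbreviate $\Psi=\Psi_t$, $a=1-1/t$ and $\eta=1/(\mu t)$.

*Step 1: independent noise in each row.* Given $y$, draw a fresh $G'$ and set $y_1=y+\sigma G'$ and $y_2=y-\sigma G'$. Let $\tilde s$ be $\Psi y_2$ plus independent centered Gaussian noise with covariance $2\sigma^2(\Lambda I-\Psi\Psi^\top)$. If $y\sim\mathcal N(\theta,\sigma^2I)$, then

$$y_1\sim\mathcal N(\theta,2\sigma^2I)\quad\text{and}\quad\tilde s\sim\mathcal N(\Psi\theta,\varsigma^2I)\quad\text{are independent.} \tag{11}$$

*Step 2: the construction.* Define $\phi(y_1,z)=\mathbb E\Phi(ay_1-\eta\Psi^\top z+N)$, where $N$ is centered Gaussian with covariance

$$(\bar\sigma^2-2a^2\sigma^2)I-\eta^2\zeta^2\Psi^\top\Psi\succeq0.$$

For every fixed $b$, if $y_1$ is as in (11) and $z\sim\mathcal N(b,\zeta^2I)$ independently, then

$$ay_1-\eta\Psi^\top z+N\sim\mathcal N(a\theta-\eta\Psi^\top b,\bar\sigma^2I). \tag{12}$$

Write $\mathcal N_c=\mathcal N(c,\zeta^2)$ and define signed measures of total mass one by

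$$\mathsf q_i=\Big(1-\frac{\xi_i}\rho\Big)\mathcal N_0+\frac{\xi_i}\rho\sum_{c=\pm1}\frac{1+c\tilde L_i'(\tilde s_i)}2\,\mathcal N_c.$$

Set

$$\Phi^\flat(y)=\mathbb E\Big[\int\phi(y_1,z)\prod_i\mathsf q_i(dz_i)\,\Big|\,y,\xi\Big].$$

From now on let $y\sim\mathcal N(\theta,\sigma^2I)$. By (9) and (11), averaging over $\tilde s$ turns $\prod_i\mathsf q_i$ into $\prod_i(\hat{\mathsf P}_i*\mathcal N_0)$. Together with (12), this proves the identity in (10).

*Step 3: contraction in one row.* The mean of $\mathsf q_i$ over $(\xi_i,\tilde s_i)$ is the probability measure $\mathsf m_i=\mathsf P_i(\cdot|(\Psi\theta)_i)*\mathcal N_0$. By convexity of the $\chi^2$ divergence,

$$\chi^2(\mathcal N_c\|\mathsf m_i)\le e^{4/\zeta^2}-1\le8/\zeta^2\qquad(c=-1,0,1).$$

The three coefficients of $\mathsf q_i$ have absolute sum at most $2\Xi(\varsigma)/\rho$. Therefore

$$\Big\|\frac{d\mathsf q_i}{d\mathsf m_i}-1\Big\|_{L^2(\mathsf m_i)}\le\frac{2\Xi(\varsigma)}\rho\cdot\frac{\sqrt8}\zeta\le1.$$

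For $g\in L^2(\mathsf m_i)$ with mean $\bar g$, the Cauchy–Schwarz inequality now gives

$$\mathbb E\Big(\int g\,d\mathsf q_i\Big)^2=\bar g^2+\mathbb E\Big(\int(g-\bar g)\,d(\mathsf q_i-\mathsf m_i)\Big)^2\le\int g^2\,d\mathsf m_i.$$

*Step 4: all rows.* The pairs $(\xi_i,\tilde s_i)$ are independent of each other and of $y_1$. A tensor product of contractions between $L^2$ spaces is a contraction. This fact and Jensen's inequality give

$$\mathbb E(\Phi^\flat(y))^2\le\mathbb E\int\phi(y_1,z)^2\prod_i\mathsf m_i(dz_i).$$

By Jensen's inequality again and (12), the right side is at most $\mathcal K_t\mathsf G_{\bar\sigma}[\Phi^2](\theta)$. ∎

*Proof of Theorem 1.* Set $\sigma_1=0$, and obtain $\sigma_{t+1}$ from $\sigma_t$ as in Lemma 2. Write $\sigma=\sigma_{H+1}$ and $\Psi=\Psi_{H+1}$.

Given $y$, let $\tilde s$ be $\Psi y$ plus independent centered Gaussian noise with covariance $\sigma^2(\Lambda I-\Psi\Psi^\top)$. With the losses of the last batch deconvolved at level $\sqrt\Lambda\sigma$, put

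$$\Phi_{H+1}(y)=\mathbb E\Big[\frac1M\sum_i\frac{\xi_i}\rho\tilde L_i(\tilde s_i)\,\Big|\,y,\xi\Big]+\frac\mu{2M}(\|y\|^2-D\sigma^2)-v.$$

Then $\mathsf G_\sigma\Phi_{H+1}=\hat F-v$.

Let $y\sim\mathcal N(\theta,\sigma^2I)$ with $\|\theta\|\le\sqrt{\Lambda M}/\mu$. The terms $\xi_i\tilde L_i(\tilde s_i)$ are independent, and ${\rm Var}\|y\|^2=4\sigma^2\|\theta\|^2+2D\sigma^4$. By (9),

$$\mathbb E_\xi\mathsf G_\sigma[\Phi_{H+1}^2](\theta)\le(\hat J_{H+1}(\theta)-v)^2+\frac{C'e^{C'\sigma^2}}{\rho M},$$

where $C'$ does not depend on $n$, $D$ or $P$.

Define $\Phi_t=\Phi_{t+1}^\flat$ backward in $t$, conditionally on the marks of later batches. The operators $\hat{\mathcal K}_t$ preserve constants, so the identity in (10) gives $\Phi_1(0)=\hat v-v$. The operators $\mathcal K_t$ are positive, so the inequalities in (10) can be chained. Averaging over the virtual sample, we obtain

$$\mathbb E(\hat v-v)^2\le\mathbb E(\hat J_{H+1}(\theta_{H+1})-v)^2+\frac{C'e^{C'\sigma_{H+1}^2}}{\rho M}. \tag{13}$$

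We have $1/\rho=2(H+1)D/n$ and, after enlarging $C'$,

$$\sigma_{t+1}^2\le C'\rho^{-2}e^{C'\sigma_t^2}.$$

The number $H$ depends on neither $n$ nor $D$. Hence the last term of (13) is at most $\exp_k(D/n)/n$ for a fixed $k$. Lemma 1 bounds the other term. Because of clipping, the exceptional events in Section 2.4 add only $O(1/n)$ to the mean absolute error.

Finally, choose the grids in (5) fine enough, and then $\epsilon$ small enough relative to the number of grid points and the smallest $\mu$. Summing the errors over the grid proves the first claim. The second follows by using only the grid for $\mu$. ∎

### 3.2 A matching impossibility result

Fix $\Gamma$, $B$ and $K$ in Example 1. Define

$$\mathfrak M(n,D)=\sup_{Q,\psi}\ \inf_{\hat V}\ \sup_P\ \mathbb E|\hat V-V_B|.$$

The suprema run over all context spaces, features and laws satisfying $\mathbb Er^2\le K^2$ and Condition 1(a). The estimator knows $Q$ and $\psi$.

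**Theorem 2 (Lower bound).** For every $j\ge1$ there is $c_j>0$ such that $\mathfrak M(n,D)\ge c_j$ whenever $n$ is large and $D\ge n\log_jn$. This remains true when $P_W=Q$, the features are orthonormal, $|Y|\le1$, and $V_B=V^{\rm KCMC}$.

The proof hides one sign among many, in such a way that a convex program recovers it and a small sample does not. For a vector $u$, write ${\rm av}(u)$ for the average of its entries and $\|u\|_{\rm av}$ for their root mean square. Let $\varphi$ clip each entry to $[-1,1]$.

**Lemma 3 (Sharing a sign).** There are constants $C_1$ and $a_0$, with $0<|a_0|\le1$, such that the following holds. For every large integer $k$, with $m=k^2$ and $N=k^6$, there are laws $\mathsf S_+,\mathsf S_-$ on $\{-1,1\}^N$ and a matrix $A\in\mathbb R^{m\times N}$ with these properties.

1. Any $k$ coordinates have the same joint law under $\mathsf S_+$ and $\mathsf S_-$.
2. $\|Au\|_{\rm av}\le C_1\|u\|_{\rm av}$ for all $u$.
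3. If $b\sim\mathsf S_\pm$, then ${\rm av}(\varphi(Ab))\to\pm a_0$ in $L^2$ as $k\to\infty$.

*Proof.* There is $\omega\ge2$ with $a_0:=\int\varphi(s)\sin(\omega s)\nu(s)\,ds\ne0$. Otherwise the odd function $\varphi\nu$ would have compact spectrum and be analytic. It agrees with the analytic function $s\nu(s)$ on $(-1,1)$, so they would agree everywhere. Then $\nu$ would vanish for $|s|>1$, and hence identically.

The densities $\nu_\pm(s)=(1\pm\sin\omega s)\nu(s)$ have the same second moment $v_0$. Their characteristic functions agree on $[-1,1]$, and $\int\varphi\nu_\pm=\pm a_0$.

Fix $x_1,\dots,x_N\in\{-1,1\}^m$. To sample from $\mathsf S_\pm$, draw $\vartheta\in\mathbb R^m$ with independent entries from $\nu_\pm$. Then draw independent signs $b_i$ with means $\sin(\vartheta^\top x_i/\sqrt m)$.

The law of $k$ signs is determined by expectations of products of at most $k$ of these sines. Expanding into exponentials gives products of values of $\hat\nu_\pm$ at points of modulus at most $k/\sqrt m=1$. This proves property 1 for every choice of the $x_i$.

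Let $(Ab)_l=e^{v_0/2}\sqrt m\,N^{-1}\sum_ix_{il}b_i$, and for now choose the $x_i$ independently and uniformly. Given $\vartheta$, this entry has variance at most $e^{v_0}m/N$ and mean

$$e^{v_0/2}\sqrt m\,\sin(\vartheta_l/\sqrt m)\prod_{l'\ne l}\cos(\vartheta_{l'}/\sqrt m).$$

The product tends to $e^{-v_0/2}$ in probability, so $(Ab)_l-\vartheta_l\to0$ in probability. Symmetry in $l$, boundedness of $\varphi$ and the law of large numbers give property 3 on average over the $x_i$.

Also $\mathbb E\|N^{-1}\sum_ix_ix_i^\top-I\|_F^2\le m^2/N\to0$. By Markov's inequality we can fix the $x_i$ so that property 3 holds for both signs and $N^{-1}\sum_ix_ix_i^\top\preceq2I$. The latter gives property 2 with $C_1=\sqrt2e^{v_0/2}$. ∎

*Proof of Theorem 2.* Put $D_0=\lceil n\log_jn\rceil$ and $d=j+1$. Define $k_d=\lceil2\log D_0\rceil$ and $k_{l-1}=\lceil7\log k_l\rceil$ for $2\le l\le d$. All $k_l$ diverge, and $k_1=O(\log_{j+1}n)$.

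*Step 1: a forest of signs.* Take trees with leaves at level $0$ and roots at level $d$, in which a node at level $l$ has $k_l^6$ children. Each tree has size polylogarithmic in $n$. Use enough trees that the total number $N_0$ of leaves lies in $[D_0/3,D_0/2]$.

Give all roots the same uniform sign $b^\star$. Independently at each node, pass its sign to its children by Lemma 3.

Decode upward. At each node, apply $\varphi(A\,\cdot)$ to the decoded values of its children, and take the average divided by $a_0$ as its own decoded value. Stack the vectors $\varphi(A\,\cdot)$ at level $l$ into $\bar u_l$, and let $\bar u_0$ be the leaf signs. Then

$$\bar u_l=\varphi(A_l\bar u_{l-1})$$

for fixed matrices $A_l$ of norm at most $C_2=C_1/|a_0|$ with respect to $\|\cdot\|_{\rm av}$.

The root mean square errors $e_l$ of the decoded values satisfy $e_0=0$ and $e_l\le C_2e_{l-1}+o(1)$. Hence

$${\rm av}(\bar u_d)-a_0b^\star\to0\quad\text{in probability.} \tag{14}$$

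For large $n$, the vectors $\bar u_l$ have at most $2N_0\le D$ entries in total.

*Step 2: a sample does not reveal $b^\star$.* Make $2n$ independent draws, independent of the signs. Suppose each draw hits at most one leaf, and hits any given leaf with probability at most $1/N_0$.

Call a leaf *exposed* if it is hit. Call a node at level $l$ exposed if more than $k_l$ of its children are. By property 1 and induction, the signs of the hit leaves below an unexposed node have a law that does not depend on that node's sign.

Any $s$ given leaves are all hit with probability at most $p_0^s$, where $p_0=2n/N_0\le6/\log_jn$. Take a union bound over the subtrees that witness exposure. It bounds the exposure probability at level $l$ by

$$p_l=(k_l^6p_{l-1})^{k_l+1}.$$

For large $n$ we have $k_1^6p_0\le1/e$. Inductively, $p_l\le e^{-k_l}$ and $k_{l+1}^6p_l\le1/k_{l+1}\le1/e$. So some root is exposed with probability at most $D_0e^{-k_d}\le1/D_0$. No rule based on the draws and the signs of the hit leaves can guess $b^\star$ with probability above $1/2+o(1)$.

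*Step 3: a convex program reveals $b^\star$.* For variables $u_l$ of the same sizes as $\bar u_l$, put $z_0=\bar u_0$ and $z_l=A_lu_{l-1}$. Define

$$E_\delta(u)=\sum_{l=0}^d\alpha^l\Big\{\tfrac12\|u_l\|_{\rm av}^2+{\rm av}(|u_l-z_l|)\Big\}+\delta\,{\rm av}(u_d).$$

Let $u^*$ minimize $E_0$. As a function of $u_l$, the $l$-th brace is $1$-strongly convex with minimizer $\varphi(z_l)$. After division by $\alpha^l$, the only other term involving $u_l$ is $\alpha C_2$-Lipschitz. Thus $\|u_l^*-\varphi(z_l^*)\|_{\rm av}\le2\alpha C_2$.

By induction on $l$, a small $\alpha>0$ depending only on $j$ gives $\|u_d^*-\bar u_d\|_{\rm av}\le|a_0|/8$. Strong convexity also gives

$$\delta\,{\rm av}(u_d^*)-\frac{\delta^2}{2\alpha^d}\le\min E_\delta-\min E_0\le\delta\,{\rm av}(u_d^*).$$

With $\delta=\alpha^d|a_0|/4$, it follows that

$$\Big|\frac{\min E_\delta-\min E_0}\delta-{\rm av}(\bar u_d)\Big|\le\frac{|a_0|}4. \tag{15}$$

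Rescale the variables to a vector $\beta$ with $\|\beta\|^2=\sum_l\alpha^l\|u_l\|_{\rm av}^2$. Pad $\beta$ to dimension $D$ with coordinates that appear only in the quadratic term. Both programs then have the form

$$E(\beta)=\tfrac12\|\beta\|^2+\mathbb E_x\ell_x(\beta^\top\psi_x),\qquad\mathbb E_x\psi_x\psi_x^\top\preceq C_3I, \tag{16}$$

with convex $\tau$-Lipschitz losses and $C_3$ depending only on $j$ and $\tau$.

Explicitly, choose uniformly among the $d+1$ levels and the linear term, and then choose an entry $i$ uniformly within a level. At level $l\ge1$, use

$$\beta^\top\psi_x=(d+2)\tau^{-1}\alpha^l(u_l-A_lu_{l-1})_i,\qquad\ell_x(s)=\tau|s|.$$

At a leaf, use $\beta^\top\psi_x=(d+2)\tau^{-1}u_{0,i}$ and $\ell_x(s)=|\tau s-(d+2)\bar u_{0,i}|$. For the linear term, use $\beta^\top\psi_x=(d+2)\tau^{-1}\delta\,{\rm av}(u_d)$, with loss $\tau s$ for $E_\delta$ and zero for $E_0$.

The features are the same in both programs and do not depend on the signs. A leaf sign enters only the loss of its own leaf.

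*Step 4: realization as a sensitivity bound.* Fix a small $\epsilon>0$. Let features and rewards vanish when $T=0$. The context and the treated reward are as follows.

- With probability $1-\epsilon$, the context is a standard Gaussian vector in $\mathbb R^D$, which is also its feature vector. Here $r$ is uniform on $[-\tau,1-\tau]$.
- With probability $\epsilon$, the context is $x$ from (16), with features $\psi_x$. Here $r\in[-1,1]$ has distribution function $\tau+\ell_x'(y/\epsilon)$ for $y\in[-1,1)$, using right derivatives. This is valid because $\tau<1/2$.

The right derivative of $s\mapsto\mathbb Ec_\tau(r-s)$ is $\mathbb P(r\le s)-\tau$. In a Gaussian context, the excess check risk at $s$ therefore lies in $[0,s^2/2]$, and equals $s^2/2$ for $|s|\le\tau$. In context $x$, the excess check risk at $\epsilon s$ is $\epsilon\{\ell_x(s)-\ell_x(0)\}$, up to an error of at most $(\epsilon|s|-1)_+\le\epsilon^2s^2$. Consequently, as $\epsilon\to0$,

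$$\epsilon^{-2}\,\mathbb E[c_\tau(r-\epsilon\beta^\top\psi)-c_\tau(r)\mid T=1]-\{E(\beta)-E(0)\}\to0. \tag{17}$$

The convergence is uniform over bounded $\beta$, and over $n$, $D$ and the signs.

We have $E(\beta)-E(0)\ge\frac12\|\beta\|^2-\sqrt{C_3}\|\beta\|$. By convexity, the minimizers of both terms in (17) lie in a fixed ball, so their minima differ by $o(1)$. The optimal dual coefficient $\epsilon\beta$ has norm $O(\epsilon)$.

For small $\epsilon$, the known matrix $\mathbb E\psi\psi^\top$ has eigenvalues in $[1/4,1]$. We may therefore orthonormalize the features and keep the optimal coefficient inside the ball of radius $B$. Thus $V_B=V^{\rm KCMC}$.

Let $V^{(\delta)}$ and $V^{(0)}$ be the bounds for the two programs. Their reward laws differ only in the context of the linear term, where both are known. By (3) and (17), there is a known constant $V_0$ such that

$$V^{(\delta)}-V^{(0)}=V_0-\tfrac14(\Gamma-\Gamma^{-1})\epsilon^2\{\min E_\delta-\min E_0+o(1)\}.$$

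Fix $\epsilon$, independently of $n$, so that the last error is at most $\delta|a_0|/4$.

Now run an estimator on independent samples of size $n$ from the two laws. If its mean absolute error were below a small constant $c_j$, then (14), (15) and Markov's inequality would identify $b^\star$ with probability at least $3/4$. These samples depend on the signs only through the leaves they hit. This contradicts Step 2. ∎

### 3.3 The number of affordable constraints

**Corollary 1 (Exact threshold).** For any sequence $D_n$,

$$\mathfrak M(n,D_n)\to0\quad\Longleftrightarrow\quad D_n=o(n\log_kn)\ \text{ for every }k.$$

Moreover, $\mathfrak M(n,n)\to0$, but $\mathfrak M(n,n)\log_kn\to\infty$ for every $k$.

*Proof.* Under the growth condition, $\exp_k(1+D_n/n)\le\log n$ eventually for each $k$, and Theorem 1 applies. If the condition fails for some $k$, then $D_n\ge n\log_{k+1}n$ along a subsequence, and Theorem 2 applies.

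For the last claim, put $p=1/\log_{k+1}n$ and $n'=\lceil2pn\rceil$. Theorem 2 gives hard instances with $n$ features and $n'$ observations, since $n\ge n'\log_{k+2}n'$ eventually. Place them in a subpopulation of mass $p$, with zero features and rewards elsewhere. This multiplies $V_B$ by $p$. With probability tending to one, at most $n'$ of $n$ observations come from that subpopulation. Hence $\liminf\mathfrak M(n,n)/p>0$. ∎

**Corollary 2 (The sharp bound).** Consider any sequence of models satisfying Condition 1 and (1), on which the approximation term in (2) tends to zero uniformly. Then $V^{\rm CMC}$ has a uniformly consistent estimator.

*Proof.* Combine (2) with Theorem 1, letting $\varepsilon$ decrease slowly with $n$. ∎

**Example 2 (Dense quantile models).** In Example 1, suppose that the conditional $\tau$-quantile of $r$ is $\eta^\top\psi$ with $\|\eta\|\le B$, and that the linear forms of $\psi$ have bounded fourth moments. Then the sharp bound is consistently estimable for $D=\lfloor\kappa n\rfloor$ and every $\kappa<\infty$. The coefficients may be dense, and the noise law may vary arbitrarily with the context.

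### 3.4 Light-tailed features

The features in Theorem 2 have heavy-tailed linear forms. Without such tails, the tower of exponentials becomes a polynomial.

**Theorem 3 (Sub-Gaussian features).** Suppose $\mathbb E\exp\{(u^\top\psi)^2/K\}\le2$ for every unit vector $u$. For every $\varepsilon>0$ there are $C=C(\varepsilon,K,B)$ and an estimator with

$$\mathbb E|\hat V-V_B|\le\varepsilon+\frac{C(1+D/n)^C}{\sqrt n}.$$

It uses at most $CnD$ arithmetic operations and $Cn$ one-dimensional integrals of the loss. The same holds for every standard loss. In particular, uniform consistency holds whenever $D\le n^{1+o(1)}$.

*Proof.* See Appendix A.2. ∎

## 4 Conclusion

The overfitting of moment-constrained sensitivity bounds can be removed, asymptotically, at every fixed ratio of constraints to observations. For general features under the marginal sensitivity model, (1) is the exact limit.

Several questions remain. We have not determined the threshold under Condition 1(b), for sub-Gaussian features, or for other f-constraints. Theorem 2 concerns the KCMC bound and does not assume a correctly specified dual, so correct specification may allow more constraints. Finally, the constants in our upper bounds are far from practical.

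## Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 1

We work in the variable $\beta=\theta/\sqrt M$. Constants $C$ depend only on $K$.

*The batch objective.* Fix $\beta$. Smoothing changes each loss by at most $C\epsilon$. A slot is truncated with probability at most $K\epsilon^2$. By the Cauchy–Schwarz inequality and independence, truncation changes the batch objective by at most $C(\epsilon+M^{-1/2})\|\beta\|$ in $L^2$.

Expanding the square gives $\mathbb ES_t^2\preceq(K^2+K\epsilon^{-2})I$. Hence

$$\mathbb E\frac1M\sum_i\{\beta^\top(I-\Pi_t)\bar\psi_i\}^2\le\frac{\mathbb E\,\beta^\top S_t^2\beta}\Lambda\le C\epsilon^2\|\beta\|^2.$$

Without smoothing, truncation and projection, the batch objective has mean $J(\beta)$ and variance at most $K\|\beta\|^2/M$. Altogether,

$$\|\hat J_t(\beta)-J(\beta)\|_{L^2}\le C(\epsilon+M^{-1/2})(1+\|\beta\|). \tag{18}$$

Let $\bar J=\mathbb E\hat J_t$, with minimizer $\bar\beta$. Its loss term is $\sqrt K$-Lipschitz because $\mathbb E\Pi_tS_t\Pi_t\preceq KI$. The minimizers of $J$ and $\bar J$ thus have norm at most $C/\mu$. By (18),

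$$\|\hat J_{H+1}(\bar\beta)-v\|_{L^2}\le C(\epsilon+M^{-1/2})/\mu.$$

*The iterates.* Since $\|\Psi_t^\top b\|\le\sqrt{\Lambda M}$, induction in (7) gives $\|\beta_t\|\le\sqrt\Lambda/\mu$. The update has step size $1/(\mu t)$ and an unbiased gradient of $\bar J$ with norm at most $2\sqrt\Lambda$. For $d_t=\mathbb E\|\beta_t-\bar\beta\|^2$, strong convexity gives

$$d_{t+1}\le(1-1/t)d_t+\frac{4\Lambda}{\mu^2t^2},\qquad\text{so}\qquad d_{H+1}\le\frac{4\Lambda(1+\log H)}{\mu^2H}.$$

The ball of radius $\sqrt\Lambda/\mu$ also contains $\bar\beta$, and $\hat J_{H+1}$ is $2\sqrt\Lambda$-Lipschitz there. By the choice of $H$, replacing $\bar\beta$ with $\beta_{H+1}$ costs at most $\epsilon$ in $L^2$.

*The projections under Condition 1(b).* We use the following case of the main theorem of Tikhomirov (2018). Let $X_1,\dots,X_{2D}$ be independent copies of a centered isotropic vector in $\mathbb R^D$, whose unit linear forms have $q$-th absolute moment at most $K'$ for some $q>2$. With probability at least $1-1/D$,

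$$\Big\|\frac1{2D}\sum_iX_iX_i^\top\Big\|\le C(q,K')\Big(1+\frac{\max_i\|X_i\|^2}D\Big).$$

Let $\Sigma=\mathbb E\bar\psi_i\bar\psi_i^\top$. With independent uniform signs $e_i$ and uniform sign vectors $R_i$, put

$$X_i^\pm=e_i\bar\psi_i/\sqrt K\pm(I-\Sigma/K)^{1/2}R_i.$$

Both families satisfy the hypotheses, by Khintchine's inequality, and $\|X_i^\pm\|^2\le4D/\epsilon^2$. The matrix $S_t$ is dominated by $K/2$ times the sum of their sample second-moment matrices. Hence $\|S_t\|\le\Lambda$ with probability at least $1-2/D$ when $C_0$ is large. A union bound over the batches completes the proof. ∎

### A.2 Proof of Theorem 3

By Section 2.2 it suffices to estimate $v$, and we may assume $D\ge n$. Replace the loss by its smoothed version $L(s,z)$, which changes $v$ by $O(\epsilon)$.

*A polynomial recursion.* The derivative $L'$ is bounded by one and has spectrum in $[-1/\epsilon,1/\epsilon]$. Bernstein's inequality gives $|L^{(j+1)}|\le\epsilon^{-j}$.

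Let $p(s,z)$ be the Taylor polynomial of $L$ at $s=0$, of degree $d$. Sub-Gaussianity gives $\|\beta^\top\psi\|_{L^a}\le C\sqrt a\,\|\beta\|$ for $a\ge1$. As $d\to\infty$, both $p-L$ and $p'-L'$, evaluated at $\beta^\top\psi$, therefore tend to zero in $L^2$, uniformly over $\|\beta\|\le2/\mu$. Choose $d\ge2$ so that both norms are at most $\delta\le1$.

Define $\beta_1=0$ and

$$\beta_{t+1}=(1-1/t)\beta_t-(K\mu t)^{-1}\mathbb E[\psi\,p'(\beta_t^\top\psi,Z)]. \tag{19}$$

The gradient error is at most $\delta$, so the iterates stay in the ball of radius $2/\mu$. If $\bar\beta$ minimizes the smoothed objective, the argument of Appendix A.1 gives

$$\|\beta_{H+1}-\bar\beta\|^2\le\frac{6\delta}{\mu^2}+\frac{16(1+\log H)}{\mu^2H}.$$

Thus $K^{-1}\mathbb Ep(\beta_{H+1}^\top\psi,Z)+\frac\mu2\|\beta_{H+1}\|^2$ approximates $v$ to any prescribed accuracy, with $d$ and $H$ independent of $n$, $D$ and $P$.

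*Unbiased estimates of the iterates.* We claim that there are constants $C_t$ with the following property. For $C_t\le m\le D$, the vector $\beta_t$ has an unbiased estimator from $m$ observations with covariance at most $C_t(D/m)^{C_t}I/D$. This is trivial for $t=1$.

For the induction step, split the observations into $d+1$ blocks of size $m'=\lfloor m/(d+1)\rfloor$. The first $d$ blocks give independent estimates $\hat\beta^{(l)}$ of $\beta_t$. Their covariances are at most $\sigma^2I/D$, with $\sigma^2$ polynomial in $D/m$.

The expectation in (19) is a sum of terms $\mathbb E[a(Z)\psi(\beta_t^\top\psi)^j]$ with bounded $a$ and $j<d$. Estimate each term on the last block by

$$\frac1{m'}\sum_ia(Z_i)\psi_i\prod_{l\le j}\psi_i^\top\hat\beta^{(l)}.$$

This is unbiased. Take its inner product with a unit vector $u$. By Hölder's inequality, the variance given the $\hat\beta^{(l)}$ has mean at most $C(1+\sigma^2)^j/m'$.

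The conditional mean is multilinear in the $\hat\beta^{(l)}$. Expanding it around $\beta_t$ gives orthogonal terms. A term containing $e\ge1$ estimation errors has variance at most

$$(\sigma^2/D)^e\,\|\mathbb E[g\,\psi^{\otimes e}]\|_F^2,\qquad g=a(Z)(u^\top\psi)(\beta_t^\top\psi)^{j-e}.$$

For $e=1$ the squared norm is at most $K\mathbb Eg^2\le C$. For $e\ge2$, with primes denoting an independent copy, it equals $\mathbb E[gg'(\psi^\top\psi')^e]\le CD^{e/2}$. Every such term has variance at most $C\sigma^{2e}/D$. Using $\hat\beta^{(1)}$ for the first term of (19) completes the induction.

*The value.* The same calculation, with $u^\top\psi$ replaced by $1$, applies to $\mathbb Ep(\beta_{H+1}^\top\psi,Z)$. The inner product of two independent estimates is unbiased for $\|\beta_{H+1}\|^2$ and has variance at most $C(\sigma^2+\sigma^4)/D$. The total variance is at most $C(D/n)^C/n$.

Each observation enters a bounded number of vector operations and one-dimensional integrals. Sample sizes below a fixed constant are covered by enlarging $C$. ∎

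## References

- P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990, 2022.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
- V. Chernozhukov and C. Shi. Pragmatic deeply debiased ML. arXiv:2611.33069, 2026.
- D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.
- J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 2023.
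- J. Dorn, K. Guo and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449, 2021.
- I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 1952.
- K. Ishikawa, N. He and T. Kanamori. A convex framework for confounding robust inference. arXiv:2309.12450, 2023.
- W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics*, 2022.
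- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 2018.
- L. A. Stefanski and R. J. Carroll. Deconvolving kernel density estimators. *Statistics*, 1990.
- P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 2019.
- Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 2006.
- Z. Tan. Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. arXiv:2209.11383, 2022.
- K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*, 2018.
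- G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- Y. Zhang, L. Liu and Z. Zhang. Higher-order debiased estimators for general treatment models. arXiv:2606.01706, 2026.
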